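# Sharp Entropy Asymptotics for Random $\{-1,1\}$-Polytopes with Subexponentially Many Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the Euclidean $\varepsilon$-entropy of the symmetric convex hull of $N\ge n$ random points of $\{-1,1\}^n$, provided that $\log N=o(n)$, $\varepsilon=o(\sqrt n)$ and $N\max\{1,\varepsilon^2\}/n\to\infty$. The answer is an explicit function of the scale, with one phase transition. In this range we also show that, above an explicit scale, the entropy of a random polytope falls short of the maximum over $\{-1,1\}$-polytopes by a constant factor.

## 1. Introduction

This article concerns the covering numbers of $\{-1,1\}$-polytopes, that is, of the sets
$$\operatorname{absconv}(\omega_1,\dots,\omega_N)=\operatorname{conv}(\pm\omega_1,\dots,\pm\omega_N),\qquad \omega_i\in\{-1,1\}^n.$$
Let $X_1,\dots,X_N$ be independent and uniformly distributed in $\{-1,1\}^n$, and let $K_{n,N}=\operatorname{absconv}(X_1,\dots,X_N)$. We write $\|\cdot\|$ for the Euclidean norm, $B_2^n$ for its unit ball, $B_\infty^n$ for $[-1,1]^n$, and $P_E$ for the orthogonal projection onto $E$.

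**Definition 1.1.** The entropy $H(K,\varepsilon)$ of a bounded set $K\subset\mathbb R^n$ is the natural logarithm of the least number of translates of $\varepsilon B_2^n$ that cover $K$.

Mendelson, Pajor and Rudelson [16] studied the combinatorial dimension, the entropy and the Gelfand numbers of $K_{n,N}$. For $2n\le N\le 2^n$ they showed that, with probability at least $1-e^{-cn}$, the entropy has order
$$n\log\frac{C\sqrt{\log(2N/n)}}{\varepsilon}\qquad\text{or}\qquad \frac n{\varepsilon^2}\log\frac{CN\varepsilon^2}{n},$$
according as $\varepsilon\le c\sqrt n$ is below or above $\sqrt{\log(2N/n)}$. No $\{-1,1\}$-polytope has entropy of larger order. At large scales the upper bound is due to Carl and Pajor [4]. The upper and lower bounds involve different, unspecified constants.

Much of the work on random polytopes identifies large bodies that they contain [5], [9], [12], [15]. Hayakawa, Lyons and Oberhauser [13] obtain such inclusions with a factor arbitrarily close to $1$, and Milo [17] gives precise estimates for the inradius and the volume radius of Gaussian polytopes. Covering numbers of log-concave random polytopes are bounded, with logarithmic losses, in [10]. None of these works gives the first-order asymptotics of the entropy across scales, which is the purpose of this article.

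Set
$$L=L(\varepsilon)=\log\frac{N\max\{1,\varepsilon^2\}}{n},\qquad \rho=\sqrt{2L},\qquad t=\frac{\varepsilon}{\rho},$$
and define
$$\Psi(t)=\begin{cases}\log\dfrac1t,&0<t\le 1/\sqrt2,\\[2mm] -\dfrac12\log\Big(1-\dfrac1{4t^2}\Big),&t\ge1/\sqrt2,\end{cases}\qquad\quad \psi=\min\{1,\Psi\}.$$

**Theorem 1.2.** *For every $\eta>0$ there is $c>0$ with the following property. If $1/c\le n\le N\le e^{cn}$, then with probability at least $1-e^{-cn}$,*
$$\big|H(K_{n,N},\varepsilon)-n\Psi(t)\big|\le\eta\, n\,\psi(t)$$
*simultaneously for all $0<\varepsilon\le c\sqrt n$ such that $L(\varepsilon)\ge1/c$.*

Thus $K_{n,N}$ has the entropy of a ball of radius $\rho$ up to the scale $\rho/\sqrt2$, and a larger one beyond it. At the transition $\Psi'$ is continuous and $\Psi''$ jumps.

One may now ask whether the extremality found in [16] also holds for the leading constant. It does not.

**Theorem 1.3.** *For every $\eta>0$ there is $c>0$ with the following property. Let $1/c\le n\le N\le e^{cn}$, $\varepsilon\le c\sqrt n$, $L\ge1/c$ and $t\ge e^{-1/2}$. Then*
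$$\Big(\frac1e-\eta\Big)\frac{nL}{\varepsilon^2}\le\max_K H(K,\varepsilon)\le\Big(\frac12+\eta\Big)\frac{nL}{\varepsilon^2},$$
*where $K$ ranges over the $\{-1,1\}$-polytopes in $\mathbb R^n$ generated by at most $N$ points.*

By Theorem 1.2, the coefficient of $nL/\varepsilon^2$ for a random polytope is $2t^2\Psi(t)$. On $[e^{-1/2},\infty)$ this function decreases strictly from $1/e$ to $1/4$. Hence random polytopes miss the maximum by a constant factor whenever $t$ stays above a fixed number larger than $e^{-1/2}$. As $t\to\infty$, that factor lies asymptotically between $4/e$ and $2$.

We do not determine the best constant in Theorem 1.3. We also make no improvement on [16] when $L$ is bounded, when $\log N$ is proportional to $n$, or when $\varepsilon$ is proportional to $\sqrt n$.

Section 2 contains the deterministic estimates. The main one approximates every point of a polytope from the span of vertices whose average is long. Section 3 counts such sets of vertices in $K_{n,N}$. Section 4 proves the matching lower bound and completes the proofs of both theorems.

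It is convenient to argue along sequences of triples $(n,N,\varepsilon)$.

**Assumption 1.** $n\to\infty$, $N\ge n$, $\log N=o(n)$, $1\le\varepsilon=o(\sqrt n)$, $L\to\infty$, and $t\to\tau\in[0,\infty]$.

Under this assumption put $M=n/\varepsilon^2$. Then
$$M\to\infty,\qquad L=\log(N/M)=o(n),\qquad ML=\frac n{2t^2}.$$
If $\tau>0$, then $M=o(n)$. If $\tau<\infty$, then $\varepsilon^2=O(L)$, and so $\log(N/n)\sim L$. Here $\sim$ means that the ratio tends to $1$.

An event holds *with overwhelming probability* if it fails with probability at most $e^{-cn}$, for some $c>0$ and all sufficiently late terms of the sequence. The letter $\delta$ denotes a small fixed positive number. Constants in $O(\delta)$ and $O(\delta n)$ may depend on $\tau$ but not on $\delta$. Other asymptotic estimates may depend on $\delta$ as well.

Finally, $|t\Psi'(t)|\le4\psi(t)$. Consequently, for large $L$,
$$\text{multiplying }\varepsilon\text{ by }1+O(\delta)\text{ changes }\Psi(t)\text{ by }O(\delta)\psi(t).\tag{1}$$

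## 2. Deterministic Upper Bounds

The first result is the source of the constant $4$ in the definition of $\Psi$.

**Theorem 2.1.** *Let $V\subset\mathbb R^n$ be finite and symmetric, let $x\in K=\operatorname{conv}V$, and let $\varepsilon>0$. There are a linearly independent, possibly empty, set $J\subset V$ and a vector $w\in V$ such that*
$$\Big\|\sum_{v\in J}v\Big\|\ge2\varepsilon|J|\qquad\text{and}\qquad \operatorname{dist}\big(x,\operatorname{span}(J\cup\{w\})\big)\le\varepsilon .$$

The proof follows the nearest point to $x$ in $\theta K$ as $\theta$ grows. In statistics this curve is known as the Lasso path; see [7].

*Proof.* We may assume that $\|x\|>\varepsilon$. For $0\le\theta\le1$, let $y_\theta$ be the point of $\theta K$ nearest to $x$, and put
$$z_\theta=x-y_\theta,\qquad h_\theta=\max_{v\in V}\langle v,z_\theta\rangle,\qquad F_\theta=\{v\in V:\langle v,z_\theta\rangle=h_\theta\}.$$
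The point $y_\theta$ depends continuously on $\theta$ and maximizes $\langle\cdot,z_\theta\rangle$ on $\theta K$. Hence $y_\theta\in\operatorname{span}F_\theta$. Since $x\in K$ and $h_\theta\ge0$,
$$\|z_\theta\|^2=\langle x,z_\theta\rangle-\theta h_\theta\le h_\theta.\tag{2}$$

Call a pair $(\theta,J)$ *good* if $J\subset F_\theta$ is linearly independent, $y_\theta\in\operatorname{span}J$, and $\operatorname{dist}(x,\operatorname{span}J)>\varepsilon$. For a good pair, let $a$ and $b$ be the lengths of the components of $z_\theta$ in $\operatorname{span}J$ and in its orthogonal complement. Then $b=\operatorname{dist}(x,\operatorname{span}J)>\varepsilon$, and (2) gives
$$a\Big\|\sum_{v\in J}v\Big\|\ge\sum_{v\in J}\langle v,z_\theta\rangle=|J|h_\theta\ge|J|(a^2+b^2).$$
If $J\neq\emptyset$, this forces $a>0$. As $a^2+b^2\ge2ab$, every good pair satisfies the first required inequality.

The pair $(0,\emptyset)$ is good, and for each $J$ the set of $\theta$ for which $(\theta,J)$ is good is closed. So there is a largest $\theta^*$ occurring in a good pair, and $\theta^*<1$ because $y_1=x$.

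For $\theta$ slightly larger than $\theta^*$, continuity gives $F_\theta\subset F_{\theta^*}$. A maximal independent subset of $F_\theta$ does not form a good pair with $\theta$, and only the distance condition can fail. Therefore $\operatorname{dist}(x,\operatorname{span}F_{\theta^*})\le\varepsilon$.

Choose a maximal $J$ for which $(\theta^*,J)$ is good. There is some $w\in F_{\theta^*}\setminus\operatorname{span}J$. The pair $(\theta^*,J\cup\{w\})$ is not good, which is the second required inequality. $\square$

For the rest of this section, Assumption 1 holds with $\tau>0$, and $K$ is the symmetric convex hull of at most $N$ points of $\sqrt nB_2^n$. Once a subspace of dimension $O(M)$ has been chosen, the cost of covering inside it is negligible.

**Lemma 2.2.** *Uniformly over subspaces $E$ of dimension $O(M)$, one has $H(P_EK,\varepsilon/L)=o(ML)$.*

*Proof.* We use the estimate of [2], [4], [11]: the symmetric convex hull of $N'\ge d$ points of $\sqrt dB_2^d$ has volume at most $(C\log(2N'/d)/d)^{d/2}$.

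Embed $E$ isometrically in $\mathbb R^d$, where $M\le d=O(M)$. Let $Q$ be the symmetric convex hull of $P_EK$ and $\sqrt ne_1,\dots,\sqrt ne_d$. Then $Q\supset rB_2^d$ for $r=\sqrt{n/d}\le\varepsilon$. The usual comparison of volumes shows that $Q$ is covered by at most
$$3^d\frac{\operatorname{vol}Q}{\operatorname{vol}((r/L)B_2^d)}\le(CL^{3/2})^d=e^{o(ML)}$$
balls of radius $r/L$. Their centers can be projected onto $E$. $\square$

Maurey's argument [18] shows that the averages of $k$ vertices form a $\sqrt{n/k}$-net of $K$, and hence that $H(K,\varepsilon)\le(1+o(1))ML$. This constant can be halved.

**Theorem 2.3.** *Uniformly in $K$, one has $H(K,\varepsilon)\le(\frac12+o(1))ML$.*

We sample as Maurey does, after first passing to a measure with small covariance. A similar exchange of entropy for covariance underlies the decompositions in [8].

*Proof.* List the generators of $K$ and their negatives as $v_1,\dots,v_{2N}$, allowing repetitions, and let $j=\lceil M/2\rceil$. Let $A$ be a finite nonempty set of points $x=\sum_i\lambda_i(x)v_i$, where each $\lambda(x)$ is a probability vector with positive entries. We claim that some ball of radius $(1+2\delta)\varepsilon$ contains at least $e^{-(1+2\delta)jL}|A|$ points of $A$.

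For $q\in[0,1]^{2N}$ put
$$w_q(x)=\prod_iq_i^{\,j\lambda_i(x)}e^{-q_i},\qquad\Phi(q)=\sum_{x\in A}w_q(x).$$
Fix a maximizer $q$ of $\Phi$. Its entries are positive, and comparison with the constant vector $j/(2N)$ gives
$$\Phi(q)\ge|A|e^{-jL}(4e)^{-j}.\tag{3}$$

Let $\mu=w_q/\Phi(q)$, a probability measure on $A$. In the variables $\log q_i$, the function $\log\Phi$ has gradient $j\mathbb E_\mu\lambda-q$ and Hessian $j^2\operatorname{Cov}_\mu(\lambda)-\operatorname{diag}(q)$. Each variable can be decreased, so the gradient is nonnegative and $\sum q_i\le j$. In particular, $U=\{i:q_i=1\}$ has at most $j$ elements. On the coordinates outside $U$ the Hessian is negative semidefinite.

Put $E=\operatorname{span}\{v_i:i\in U\}$, $P=P_{E^\perp}$ and $\bar x=\mathbb E_\mu x$. Pairing the Hessian with the Gram matrix of $(Pv_i)_{i\notin U}$, we obtain
$$\mathbb E_\mu\|P(x-\bar x)\|^2\le j^{-2}\sum_{i\notin U}q_i\|Pv_i\|^2\le n/j .$$
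So the set $A'=\{x\in A:\|P(x-\bar x)\|^2\le(1+\delta)n/j\}$ has $\mu(A')\ge\delta/2$.

Given $x\in A'$, draw $j$ independent indices with law $\lambda(x)$, and let $k=(k_i)$ be their multiplicities. Set
$$y_k=\frac12\Big(\bar x+\frac1j\sum_ik_iv_i\Big).$$
Then $\mathbb E\|P(x-y_k)\|^2\le(2+\delta)n/(4j)\le(1+\delta/2)\varepsilon^2$. Hence, with probability at least $\delta/2$,
$$\|P(x-y_k)\|\le(1+\delta)\varepsilon.\tag{4}$$

Let $\tilde q_i=\max\{q_i,j/(2N)\}$. The sum $\sum k_i\log\tilde q_i$ consists of $j$ independent terms in $[-2L,0]$, and its mean is at least $\log w_q(x)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$w_q(x)\le e^{\delta jL}\prod_i\tilde q_i^{\,k_i}.\tag{5}$$

Choose $k(x)$ satisfying (4) and (5), and let $A_k=\{x\in A':k(x)=k\}$. Since $\tilde q_i\le1$ and $\sum\tilde q_i\le2j$,
$$\sum_{k:\,\sum k_i=j}\ \prod_i\tilde q_i^{\,k_i}\le2^j\prod_i(1-\tilde q_i/2)^{-1}\le(2e^2)^j .$$
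Summing (5) over $A'$ gives $\frac\delta2\Phi(q)\le e^{\delta jL}(2e^2)^j\max_k|A_k|$. By (3), some $A_k$ has at least $|A|e^{-(1+\delta)jL-O(j)}$ elements. By (4), this set lies within $(1+\delta)\varepsilon$ of $Py_k+P_EK$. Lemma 2.2 now proves the claim.

Maurey's argument, followed by a small perturbation of the weights, provides a $\delta\varepsilon$-net $A_0$ of $K$ with positive weights and $\log|A_0|=O(M\log N)=e^{o(jL)}$. Apply the claim repeatedly to the uncovered part of $A_0$. After at most $1+e^{(1+2\delta)jL}\log|A_0|$ steps nothing remains. Therefore $H(K,(1+3\delta)\varepsilon)\le(1+3\delta)jL$. Replace $\varepsilon$ by $\varepsilon/(1+3\delta)$ and let $\delta\to0$. $\square$

## 3. Upper Bounds for Random Polytopes

**Theorem 3.1.** *Under Assumption 1, for every $\eta>0$, with overwhelming probability*
$$H(K_{n,N},\varepsilon)\le n\Psi(t)+\eta n\psi(t).$$

At small scales we use the theorem of Rogers [19] that, for $R\ge1$ and $n\ge9$, the ball $RB_2^n$ can be covered by $Cn^{5/2}R^n$ unit balls. It implies that, for every bounded $K$,
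$$H(K,\varepsilon)\le H(K,\varepsilon_1)+n\log(\varepsilon_1/\varepsilon)+C\log n,\qquad 0<\varepsilon\le\varepsilon_1.\tag{6}$$

*Proof of Theorem 3.1.* Let $Z_j$ be the number of choices of a $j$-element set $I\subset\{1,\dots,N\}$ and of signs $(s_i)_{i\in I}$ for which $\|\sum_{i\in I}s_iX_i\|\ge2\varepsilon j$.

If $\xi$ is a sum of $j\ge1$ independent random signs, $\gamma$ is an independent standard Gaussian variable, and $0\le\kappa<1$, then
$$\mathbb Ee^{\kappa\xi^2/(2j)}=\mathbb Ee^{\sqrt{\kappa/j}\,\gamma\xi}\le\mathbb Ee^{\kappa\gamma^2/2}=(1-\kappa)^{-1/2}.$$
Moreover,
$$2^j\binom Nj\le e^{jL}(2eM/j)^j\le e^{jL+2M}.\tag{7}$$
By Markov's inequality,
$$\mathbb EZ_j\le e^{2M}(1-\kappa)^{-n/2}e^{-(2\kappa\varepsilon^2-L)j}.\tag{8}$$
This also holds for $j=0$.

Suppose first that $1/\sqrt2\le\tau<\infty$, and take $\kappa=(1+\delta)/(4t^2)=(1+\delta)L/(2\varepsilon^2)$. Then (8) reads
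$$\mathbb EZ_j\le\exp\big(n\Psi(t)+O(\delta n)-\delta jL\big).$$
Note that $\Psi(t)<1/2$. So, with overwhelming probability, $\sum_jZ_j\le e^{n\Psi(t)+O(\delta n)}$ and $Z_j=0$ for all $j\ge n/(\delta L)$. The latter threshold is $O(M)$.

Suppose next that $\tau=\infty$, so that $ML=o(n)$. Take $\kappa=\delta/(1+\delta)$ and $j_0=(1+\delta)M/4$. By (8),
$$\sum_{j\ge j_0}\mathbb EZ_j\le\exp\Big(\frac n2\big(\log(1+\delta)-\delta\big)+o(n)\Big).$$
Thus, with overwhelming probability, $Z_j=0$ for all $j\ge j_0$. Then (7) gives $\log\sum_jZ_j\le(1+2\delta)ML/4$. Here $ML/4=n/(8t^2)\sim n\Psi(t)$.

In both cases Theorem 2.1 shows that every point of $K_{n,N}$ is within $\varepsilon$ of one of at most $2N\sum_jZ_j$ subspaces, each of dimension $O(M)$. We have $\log(2N)=L+\log(2M)=o(ML)$ and $ML=O(n\Psi(t))$. Hence Lemma 2.2 yields
$$H\big(K_{n,N},(1+1/L)\varepsilon\big)\le(1+O(\delta))\,n\Psi(t).$$
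Applying this with $(1-2/L)\varepsilon$ in place of $\varepsilon$, and using (1), proves the theorem for $\tau\ge1/\sqrt2$.

Finally, let $\tau<1/\sqrt2$ and put $\varepsilon_1=\rho/\sqrt2>\varepsilon$. Then $L(\varepsilon_1)\sim L$, so $(n,N,\varepsilon_1)$ satisfies Assumption 1 with limit $1/\sqrt2$. With overwhelming probability $H(K_{n,N},\varepsilon_1)\le n\log\sqrt2+\delta n$. By (6), $H(K_{n,N},\varepsilon)\le n\log(1/t)+2\delta n$. This suffices, since $\psi(t)\ge1/3$. $\square$

## 4. Lower Bounds for Random Polytopes

**Theorem 4.1.** *Under Assumption 1, for every $\eta>0$, with overwhelming probability*
$$H(K_{n,N},\varepsilon)\ge n\Psi(t)-\eta n\psi(t).$$

Three lemmas precede the proof. The first is a volume estimate, stated in the generality needed for Theorem 1.3. Its method is known: one bounds the measure of half-spaces by a change of measure, as in [6], and deduces an inclusion in the random polytope, as in [1] and [13].

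We use the following case of the $\varepsilon$-net theorem [3]. For $N\ge\max\{8/\alpha,d+1\}$ independent points with a common law on $\mathbb R^d$, the probability that some closed half-space of measure larger than $\alpha$ contains none of them is at most
$$2\big(2eN/(d+1)\big)^{d+1}2^{-\alpha N/2}.\tag{9}$$

**Lemma 4.2.** *Fix $p\ge1$ and $0<\eta<1$. Let $d\to\infty$ through multiples of $p$, and assume that $\ell=\log(N/d)\to\infty$ and $\ell=o(d)$. Let $W\in(\mathbb R^p)^{d/p}$ have independent blocks, each uniform on $\{\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p\}$. For large $d$, with probability at least $1-e^{-d}$, the convex hull of $N$ independent copies of $W$ has volume at least $\operatorname{vol}\big((1-\eta)\sqrt{2\ell}\,B_2^d\big)$.*

*Proof.* Put $r^2=2(1-2\delta)\ell$ and $D=rB_2^d\cap(\delta/\sqrt p)B_\infty^d$. Fix $x\in D$, and let $s_b$ be the scalar product of the $b$th blocks of $x$ and $W$. Then $|s_b|\le\delta$, $\mathbb Es_b=0$ and $\sum_b\mathbb Es_b^2=\|x\|^2$.

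Let $Q$ be the probability measure with density $f=\prod_b(1+s_b)$. Under $Q$ the blocks are independent and $\mathbb E_QW=x$. Taylor's formula gives
$$\mathbb E_Q\log f\le\tfrac{1+\delta}2\|x\|^2\le(1-\delta)\ell,\qquad\operatorname{Var}_Q(\log f)\le2\|x\|^2\le4\ell .$$
Hence $Q(f\le e^{(1-\delta/2)\ell})=1-o(1)$, uniformly in $x$.

For $u\ne0$, consider $Y=\langle u,W-x\rangle$ under $Q$. It is a sum of independent centered variables, each of which takes each of its values with probability at least $1/(4p)$. So $\mathbb E_QY^4\le4p(\mathbb E_QY^2)^2$, and Hölder's inequality gives
$$Q(Y\ge0)\ge\frac{(\mathbb E_Q|Y|)^2}{4\,\mathbb E_QY^2}\ge\frac1{16p}.$$
It follows that
$$\Pr(\langle u,W-x\rangle\ge0)>\alpha:=e^{-(1-\delta/2)\ell}/(32p).$$
Since $\alpha N/(d\ell)\to\infty$, the bound (9) is at most $e^{-d}$. By separation, the random convex hull contains $D$ outside an event of this probability.

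It remains to estimate $\operatorname{vol}D$. Let $g$ have independent centered Gaussian coordinates of variance $s=(1-\delta)r^2/d$, each conditioned to have modulus at most $\delta/\sqrt p$. As $s\to0$, Chebyshev's inequality shows that $(1-\delta)sd\le\|g\|^2\le r^2$ with probability at least $1/2$. On this part of $D$, the density of $g$ is at most $(1+o(1))^d(2\pi s)^{-d/2}e^{-(1-\delta)d/2}$. Therefore $(\operatorname{vol}D)^{1/d}\ge(1-O(\delta))\sqrt{2\pi es}$. The lemma follows because $\operatorname{vol}B_2^d\le(2\pi e/d)^{d/2}$. $\square$

Above the transition we use averages of vertices, as in [16]. For finite $\tau$, however, we choose the vertices to be almost extreme in a common random direction. Write $X_I=\sum_{i\in I}X_i$ and $x_I=X_I/|I|$.

In the next two lemmas, Assumption 1 holds with $1/\sqrt2<\tau<\infty$. Put
$$m=\Big\lfloor\frac n{2\varepsilon^2-\rho^2}\Big\rfloor,\qquad j=\Big\lfloor\frac n{4\varepsilon^2-\rho^2}\Big\rfloor,\qquad a_k=1+\frac{k\rho^2}n .$$
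The numbers $j$, $m$ and $m-j$ are of order $M$, so they tend to infinity and are $o(n)$. Direct substitution gives
$$a_j\to\frac{4\tau^2}{4\tau^2-1}=e^{2\Psi(\tau)},\qquad a_m\to\frac{2\tau^2}{2\tau^2-1},\qquad\frac{na_m}m\sim2\varepsilon^2,\qquad\frac{m^2\varepsilon^2}{n(m-j)}\sim\frac{a_m}{a_j}.\tag{10}$$
Call an $m$-element set $S\subset\{1,\dots,N\}$ *regular* if
$$(1-2\delta)kna_k\le\|X_I\|^2\le(1+2\delta)kna_k\qquad\text{for all }I\subset S,\text{ where }k=|I|.$$
This property depends only on $(X_i)_{i\in S}$.

**Lemma 4.3.** *Let $\sigma$ be the uniform probability measure on the sphere $\Sigma$ of radius $\sqrt{1-\delta}\,\rho$ in $\mathbb R^n$. With overwhelming probability, there are a set $G\subset\Sigma$ with $\sigma(G)\ge1/2$ and a measurable assignment of a regular set $S(g)$ to each $g\in G$ such that, for every $I$ with $1\le|I|=k\le m$,*
$$\sigma\{g\in G:I\subset S(g)\}\le a_k^{-n/2}e^{O(\delta n)}.\tag{11}$$

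*Proof.* The mean of $\sum_lg_l^4$ on $\Sigma$ is at most $3\rho^4/n$. So the set $\Sigma_0$ on which $\sum_lg_l^4\le12\rho^4/n$ has measure at least $3/4$. Note that $\rho^4/n=o(L)$. All estimates below are uniform in $g\in\Sigma_0$.

Let $Q_g$ have density $f_g(v)=e^{\langle g,v\rangle}/\prod_l\cosh g_l$ with respect to the uniform measure on $\{-1,1\}^n$. It is a product measure with mean $b=(\tanh g_l)_{l\le n}$. Each of $\langle g,b\rangle$, $\|b\|^2$ and $2\sum_l\log\cosh g_l$ differs from $\|g\|^2$ by at most $\sum_l g_l^4=o(L)$.

By Chebyshev's inequality, the set
$$C_g=\{v\in\{-1,1\}^n:|\langle g,v-b\rangle|\le2\rho\}$$
has $Q_g(C_g)\ge3/4$. For $v\in C_g$,
$$\langle g,v\rangle=(1-\delta+o(1))\rho^2,\qquad f_g(v)=e^{(1-\delta)L+o(L)}.\tag{12}$$
Hence $\Pr(X_1\in C_g)=e^{-(1-\delta)L+o(L)}$, and the uniform probability measure on $C_g$ is at most $e^{o(L)}Q_g$.

The expected number of indices $i$ with $X_i\in C_g$ is $ne^{\delta L+o(L)}$. By Chernoff's bound there are at least $m$ of them, except with probability $e^{-n}$. Let $S(g)$ consist of the first $m$. Conditionally on these indices, the corresponding vectors are independent and uniform on $C_g$. Their joint law is therefore at most $e^{o(mL)}Q_g^{\otimes m}=e^{o(n)}Q_g^{\otimes m}$.

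Under $Q_g^{\otimes m}$, write the sum of $k\ge1$ specified vectors as $kb+\zeta$. The coordinates of $\zeta/\sqrt k$ are independent, centered and uniformly subgaussian, and $\mathbb E\|\zeta\|^2=k(n-\|b\|^2)\sim kn$. By the inequalities of Bernstein and Hoeffding, with probability at least $1-4e^{-c\delta^2n}$,
$$\big|\|\zeta\|^2-kn\big|\le\delta kn,\qquad|\langle b,\zeta\rangle|\le\tfrac\delta2\rho\sqrt{kn}.$$
The second bound gives $2k|\langle b,\zeta\rangle|\le\frac\delta2(k^2\rho^2+kn)=\frac\delta2kna_k$. Hence $\big|\|kb+\zeta\|^2-kna_k\big|\le2\delta kna_k$.

There are only $2^m=e^{o(n)}$ subsets to consider. So for each $g\in\Sigma_0$, the set $S(g)$ exists and is regular with overwhelming probability. By Fubini's theorem and Markov's inequality, with overwhelming probability the set $G$ of such $g$ has measure at least $1/2$.

If $g\in G$ and $I\subset S(g)$, then (12) and regularity show that the angle $\varphi$ between $g$ and $X_I$ is acute, and that
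$$\cos^2\varphi\ge(1-4\delta)\frac{k\rho^2}{na_k}=(1-4\delta)\Big(1-\frac1{a_k}\Big).$$
Since $a_k$ is bounded, $\sin^2\varphi\le(1+O(\delta))/a_k$. A cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{n-1}\varphi$, and (11) follows. $\square$

Next we bound the number of regular sets whose averages lie in one ball. A first moment bound is too weak for a union bound over the centers. We therefore discard the sets that meet a small exceptional set heavily, following the idea of the deletion method (see [14]).

For $y\in\mathbb R^n$ and $U\subset\{1,\dots,N\}$, let
$$\mathcal A(y,U)=\{S\text{ regular}:\ |S\cap U|<j,\ \|x_S-y\|\le(1+\delta)\varepsilon\}.$$

**Lemma 4.4.** *Let $\mathcal Y\subset\mathbb R^n$ be a deterministic set of at most $(7/\delta)^n$ points. With overwhelming probability, for every $y\in\mathcal Y$ there is a set $U$ with $|U|=O(m)$ and*
$$|\mathcal A(y,U)|\le(a_m/a_j)^{n/2}e^{O(\delta n)}.$$

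*Proof.* If $\xi$ is a sum of $k$ independent random signs and $k$ is large, then for every integer $s$,
$$\Pr(\xi=s)\le(1+\delta)\frac2{\sqrt{2\pi k}}\,e^{-(1-\delta)s^2/(2k)}.$$
For $|s|\le k^{3/5}$ this follows from the de Moivre–Laplace local limit theorem, and for larger $|s|$ from Hoeffding's inequality. Also, a ball of radius $R$ contains at most $2^{-n}(2\pi e/n)^{n/2}(R+\sqrt n)^n$ points of any translate of $2\mathbb Z^n$.

Let $|I|=k$ with $m-j\le k\le m$. We have $\sqrt n=o(m\varepsilon)$ and $na_k/2=n/2+kL$. Hence, for every $z\in\mathbb R^n$,
$$\begin{aligned}&\Pr\big(\|X_I-z\|\le(1+\delta)m\varepsilon,\ \|X_I\|^2\ge(1-2\delta)kna_k\big)\\&\qquad\le\Big(\frac{em^2\varepsilon^2}{nk}\Big)^{n/2}e^{-na_k/2+O(\delta n)}\le e^{-kL}\Big(\frac{a_m}{a_j}\Big)^{n/2}e^{O(\delta n)},\end{aligned}\tag{13}$$
where the last step uses (10).

Put $r=\lceil(1+\log(7/\delta))/\delta\rceil$, and fix $y$ and a set $U$ with $|U|\le rm$. There are at most $2^{rm}=e^{o(n)}$ possibilities for $S\cap U$. By (7), there are at most $e^{kL+o(n)}$ possibilities for $I=S\setminus U$ of size $k$. Applying (13) with $z=my-X_{S\cap U}$, we get
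$$\mathbb E\big[\,|\mathcal A(y,U)|\ \big|\ (X_i)_{i\in U}\big]\le B,\qquad B=(a_m/a_j)^{n/2}e^{O(\delta n)},$$
where $B$ is deterministic and does not depend on $y$ or $U$.

Let $Z(y)$ count the sequences $(S_1,\dots,S_r)$ such that $S_l\in\mathcal A(y,S_1\cup\dots\cup S_{l-1})$ for every $l$. For fixed $S_1,\dots,S_{l-1}$, the first $l-1$ conditions depend only on the vectors indexed by their union. By induction, $\mathbb EZ(y)\le B^r$.

Consequently, $Z(y)<(e^{\delta n}B)^r$ for all $y\in\mathcal Y$, except with probability at most $|\mathcal Y|e^{-\delta rn}\le e^{-n}$. For each such $y$, some $U$ with $|U|\le rm$ satisfies $|\mathcal A(y,U)|<e^{\delta n}B$. Otherwise there would be at least $e^{\delta n}B$ choices at each of the $r$ steps. $\square$

*Proof of Theorem 4.1.* We distinguish three cases.

*Case 1: $\tau\le1/\sqrt2$.* Since $\log(N/n)\sim L$, Lemma 4.2 with $p=1$ and $d=n$ shows that, with overwhelming probability,
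$$\operatorname{vol}K_{n,N}\ge\operatorname{vol}\big((1-\delta)\rho B_2^n\big).\tag{14}$$
Hence $H(K_{n,N},\varepsilon)\ge n\log((1-\delta)/t)\ge n\Psi(t)-O(\delta n)$.

*Case 2: $1/\sqrt2<\tau<\infty$.* Let $\mathcal Y$ be a $\delta\varepsilon$-net of $3\varepsilon B_2^n$ with at most $(7/\delta)^n$ points, and assume the conclusions of Lemmas 4.3 and 4.4. By (10), every regular $S$ has $\|x_S\|\le2\varepsilon$. So a ball of radius $\varepsilon$ containing such a point lies in $y+(1+\delta)\varepsilon B_2^n$ for some $y\in\mathcal Y$.

Take the set $U$ that Lemma 4.4 associates with $y$. If $x_{S(g)}$ belongs to the ball, then either $S(g)\in\mathcal A(y,U)$, or $S(g)$ contains a $j$-element subset of $U$. By (11) with $k=m$ and $k=j$, the set of such $g\in G$ has measure at most
$$\big(|\mathcal A(y,U)|\,a_m^{-n/2}+2^{|U|}a_j^{-n/2}\big)e^{O(\delta n)}\le e^{-n\Psi(\tau)+O(\delta n)}.$$
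All the points $x_{S(g)}$ belong to $K_{n,N}$, and $\sigma(G)\ge1/2$. Thus $H(K_{n,N},\varepsilon)\ge n\Psi(\tau)-O(\delta n)$.

*Case 3: $\tau=\infty$.* Now let $j=\lfloor(1-3\delta)M/4\rfloor$ and $m=2j$. If $S$ and $S'$ are $m$-element sets with $|S\cap S'|\le j$, then $m(x_S-x_{S'})$ is a sum of at least $m$ independent uniform sign vectors. By Bernstein's inequality,
$$\|x_S-x_{S'}\|^2\ge(1-\delta)n/m\ge2(1+\delta)\varepsilon^2,\tag{15}$$
except with probability $2e^{-c\delta^2n}$. There are $e^{O(ML)}=e^{o(n)}$ pairs, so with overwhelming probability (15) holds for all of them.

Any points $z_1,\dots,z_r$ in a ball of radius $\varepsilon$ satisfy $\sum_{a,b}\|z_a-z_b\|^2\le2r^2\varepsilon^2$. If they are pairwise separated as in (15), then $r\le1+1/\delta$.

Given such a ball, choose a maximal family of $m$-element sets whose averages lie in it and whose pairwise intersections have size at most $j$. Every $m$-element set with average in the ball shares more than $j$ elements with a member of this family. The proportion of such sets among all $m$-element sets is therefore at most
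$$(1+1/\delta)\,2^m(m/N)^j\le e^{-jL+O(M)}.$$
Hence $H(K_{n,N},\varepsilon)\ge(1-4\delta)ML/4$, and $ML/4\sim n\Psi(t)$. $\square$

*Proof of Theorem 1.2.* Consider first a single scale $\varepsilon\ge1$. If the assertion for one scale failed for every $c=1/k$, we would obtain a sequence of triples whose failure probabilities exceed $e^{-n/k}$. A subsequence satisfies Assumption 1, which contradicts Theorems 3.1 and 4.1. The same argument makes (14), with $\rho=\sqrt{2L(1)}$, uniform over all $n$ and $N$ in the theorem for which $L(1)\ge1/c$.

The permitted scales $\varepsilon\ge1$ form a closed interval, possibly empty. Choose a grid of $O(\log n)$ points in it that includes the endpoints and has consecutive ratios at most $1+\delta$. A union bound, the monotonicity of $H$ and (1) give the assertion on the whole interval, after adjusting $\eta$ and $c$.

If a scale $\varepsilon<1$ is permitted, then so is $1$, because $L(\varepsilon)=L(1)$. For all such scales $\Psi(t)=\log(\rho/\varepsilon)$ with the same $\rho$, and $\psi(t)=1$ if $c$ is small. The upper bound follows from (6) with $\varepsilon_1=1$, and the lower bound from (14). $\square$

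It remains to construct polytopes whose entropy exceeds that of $K_{n,N}$. We place the vertices in a subspace whose dimension is adapted to the scale.

*Proof of Theorem 1.3.* As before, it suffices to work under Assumption 1, now with $t\ge e^{-1/2}$. The upper bound is Theorem 2.3.

Put $\beta=et^2$, so that $1\le\beta=o(n)$. Choose a power of two $q$ with $\beta/\delta\le q<2\beta/\delta$, and set
$$p=\lfloor q/\beta\rfloor,\qquad d=p\lfloor n/q\rfloor .$$
Then $1\le p\le\min\{q,2/\delta\}$, and on passing to a subsequence we may assume that $p$ is fixed. Moreover,
$$d=(1-O(\delta))\frac n\beta=(1-O(\delta))\frac{2ML}e .$$
Hence $\log(N/d)\sim L=o(d)$. By Lemma 4.2, there are $N$ values of $W$ whose convex hull has volume at least $\operatorname{vol}((1-\delta)\rho B_2^d)$.

Let $h_1,\dots,h_p\in\{-1,1\}^q$ be distinct rows of a Hadamard matrix. In each of the $N$ vectors, replace every block $\pm\sqrt p\,e_i$ by $\pm h_i$. This linear map multiplies distances by $\sqrt{q/p}\ge\sqrt\beta$, and it produces sign vectors of length $q\lfloor n/q\rfloor$. Append ones to reach length $n$, and let $K$ be the symmetric convex hull of the resulting vectors.

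Orthogonal projections do not increase entropy. Comparing $d$-dimensional volumes, and using $\rho\sqrt\beta/\varepsilon=\sqrt e$, we obtain
$$H(K,\varepsilon)\ge d\log\frac{(1-\delta)\rho\sqrt\beta}{\varepsilon}=d\Big(\frac12+\log(1-\delta)\Big)\ge(1-O(\delta))\frac{ML}e .$$
Since $\delta$ is arbitrary, the proof is complete. $\square$
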